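# Layer Scheduling: The Exact Cost of Representing Deep Sigmoid Networks with Shallower Learning Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many variables a model with $k$ hidden layers needs to reproduce a deeper sigmoid network on $d$ binary features to any desired accuracy. For every target architecture $G$, every $k\ge2$ and almost all target weights, the answer is $\gamma(G,k)\,2^d+O(2^d/d)$. Here $\gamma(G,k)$ is the value of a finite linear program that schedules the neurons of $G$ in $k$ time steps. For a fully connected target with $L>k$ hidden layers of width $n$ and one output,
$$\gamma=\frac{n(L-k)}{n(L-k)+k-1}.$$
The lower bound allows unbounded weights and unlimited free use of products, ReLUs and other semialgebraic operations. An ordinary layered sigmoid network attains it. With one output, exact representation costs $(1+o(1))2^d$ whenever $2\le k<L$, so the saving arises only through limits.

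## 1 Introduction

A learning model $f(\mathbf x;\mathbf w)$ is used to recover an unknown mapping $g(\mathbf x;\theta)$ from features to labels. For binary features $\mathbf x\in\{0,1\}^d$ and real labels, Zhang, Cui and Gouza [20] write linear models, factorization machines (FM) [12], multi-view machines (MVM) [3] and neural networks in the common form $\psi(\mathbf w)^\top\kappa(\mathbf x)$. The vector $\kappa(\mathbf x)$ lists the multilinear monomials, and the *reconciling function* $\psi$ produces their coefficients.

We say that a model **reproduces** $g$ on $\mathcal T\subseteq\{0,1\}^d$ if
$$\inf_{\mathbf w}\ \max_{\mathbf x\in\mathcal T}\ \|f(\mathbf x;\mathbf w)-g(\mathbf x;\theta)\|=0 .$$
On the whole cube, this means that the coefficients of $g$ lie in the closure of the image of $\psi$.

The main comparison in [20] concerns the number of variables that deep and shallow networks need for any desired accuracy. Its argument rests on the product $x_1\cdots x_d$, which needs $2^d$ neurons in one hidden layer when the inputs are real [10, 13]. On binary inputs, however, this product is the limit of the single sigmoid neuron $\sigma(M(\sum_i x_i-d+\frac12))$ as $M\to\infty$. The argument therefore leaves open the question behind it: *how many variables does it cost to remove layers from a network?*

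Earlier work gives separations in other settings. On Euclidean inputs, Eldan and Shamir [6] separate two hidden layers from one, Telgarsky [16] separates distant depths, and Safran [14] separates all adjacent depths of ReLU networks. On the cube, Krishnan and Mossel [8] give a real-valued ReLU target of depth $d+1$ whose exact computation at depth $k$ and width $w$ requires $w^k=\Omega(2^d)$. Li, Reichman, Williams and Wu [9] prove polynomial lower bounds for sigmoid networks that compute Boolean functions.

In this paper, we find the cost itself, up to a factor $1+O(1/d)$, for every target architecture and every smaller depth $k\ge2$. A shallower model can evaluate the target's neurons out of order if it stores in advance the values that it needs too early. It can also reuse that storage once those values have been computed. We construct networks that do this, and we prove that no other strategy is better.

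The result concerns arbitrary accuracy and generic target weights. The error left by an undersized model is positive, but we do not bound it numerically. We claim no separation at fixed accuracy, where circuit complexity barriers are known [18].

## 2 Unified Representation of Models and Targets

Let $\sigma(z)=e^z/(1+e^z)$. A *sigmoid network* is an acyclic network whose neurons apply $\sigma$ to affine functions of features and earlier neurons, and whose outputs are affine. Its *depth* is the largest number of neurons on a path. Its *variables* are its edge weights and biases. It is *layered* if edges join only consecutive layers.

The lower bound applies to a larger class of models. A **depth-$k$ machine** with variables $\mathbf w\in\mathbb R^W$ computes, for each $\mathbf x$, finite vectors
$$\mathbf z_{\mathbf x,j}=\Phi_{\mathbf x,j}\big(\mathbf w,e^{\mathbf z_{\mathbf x,2}},\dots,e^{\mathbf z_{\mathbf x,j-1}}\big),\qquad j=2,\dots,k+1,$$
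and outputs $\mathbf z_{\mathbf x,k+1}$. Each $\Phi_{\mathbf x,j}$ is an arbitrary semialgebraic map defined over $\mathbb Q$. Only $W$ is charged.

Linear models, FM, MVM and ReLU networks of any depth are depth-1 machines. A sigmoid network of depth at most $k$ is a depth-$k$ machine with the same number of variables. Indeed, after each first-layer variable $w$ is replaced by $e^w$, the first layer is a rational function of the variables for each binary $\mathbf x$.

A **target architecture** $G$ is a finite acyclic graph of neurons and $r$ output nodes. The outputs are sinks, and every neuron has a path to an output. A neuron without predecessors is a *source* and reads all $d$ features. The remaining neurons form the set $U$ of *inner* neurons. We write $L$ for the depth of $G$, and $g(\mathbf x;\theta)$ for the sigmoid network with architecture $G$ and variables $\theta$.

A **schedule** is a map $\pi:U\to\{2,\dots,k\}\cup\{\infty\}$, extended by $\pi(o)=k+1$ on outputs. It says at which layer each inner neuron is evaluated, with $\infty$ meaning never. For $1\le j\le k$, an edge $u\to v$ with $u\in U$ is *late at time $j$* if
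$$\pi(v)\le j+1\quad\text{and}\quad\pi(u)>j .$$
Let $\nu_j(\pi)$ be the size of a largest *matching* of such edges, meaning a set of edges with distinct tails and distinct heads. Define
$$\gamma(G,k)=\min_{\mu}\ \max_{1\le j\le k}\ \mathbb E_{\pi\sim\mu}\,\nu_j(\pi),\tag{1}$$
where $\mu$ ranges over probability distributions on schedules. This is a finite linear program with integer data. It is related to Valiant's depth reduction by edge deletion [17], but it charges an edge only while that edge is late.

**Theorem 1.** *Let $G$ be any target architecture.*

*(a) For all $d,k\ge1$, almost every $\theta$ and every $\mathcal T\subseteq\{0,1\}^d$, each depth-$k$ machine that reproduces $g(\cdot;\theta)$ on $\mathcal T$ has at least $\gamma(G,k)\,|\mathcal T|$ variables.*

*(b) For $k\ge2$ and every $\theta$, some layered sigmoid network of depth $k$ reproduces $g(\cdot;\theta)$ on $\{0,1\}^d$ with $\gamma(G,k)\,2^d+O(2^d/d)$ variables. The implied constant depends only on $G$ and $k$.*

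Part (a) is proved in Section 3 and part (b) in Section 4.

If $k\ge L$, scheduling each neuron at its depth gives $\gamma=0$. If $k<L$, every schedule has a late edge on a longest path, so $\gamma\ge1/k$. A generic target with $O(d)$ variables therefore needs at least $2^d/k$ variables once a single layer is removed.

Only finitely many sigmoid architectures lie below the bound in (a), and each reproduces the target for a closed set of $\theta$. For sigmoid networks, (a) thus holds on an open set of full measure, which includes rational weights.

### 2.1 Cost Analysis of Fully Connected Targets

**Theorem 2.** *Let $G$ be layered and fully connected, with widths $n_1,\dots,n_L$ and $n_{L+1}=r$ outputs. Let $1\le k<L$.*

*(a) If $n_1=\dots=n_L=n\ge r$, then*
$$\frac1\gamma=\frac1r+\frac{k-1}{n(L-k)}.$$

*(b) For arbitrary widths and $k=L-1$,*
$$\frac1\gamma=\sum_{i=2}^{L}\frac1{\min(n_i,n_{i+1})}.$$

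In particular, a chain of $L$ neurons has $\gamma=(L-k)/(L-1)$.

**Proof.** Put $\ell=L-k$ and $m_i=\min(n_i,n_{i+1})$. For $j<k$, consider the schedule that evaluates layer $i$

- at time $i$, if $i\le j+1$;
- at time $j+1$, if $j+1\le i\le j+1+\ell$;
- at time $i-\ell$, otherwise.

Its only nonzero load is $\nu_j=c_j:=m_{j+1}+\dots+m_{j+\ell}$. The only nonzero load of $\pi\equiv\infty$ is $\nu_k=c_k:=m_L$. Mixing these $k$ schedules with probabilities proportional to $1/c_j$ gives $\gamma\le(\sum_j1/c_j)^{-1}$. In both cases this is the claimed value. It remains to show that every schedule satisfies
$$\sum_{j=1}^k\nu_j/c_j\ge1.\tag{2}$$

For (a), take $n$ disjoint paths through layers $2,\dots,L$. Suppose that $s$ of them contain a neuron with $\pi=\infty$. Each of these paths either ends in such a neuron or has an edge from such a neuron to one with finite time. Hence $\nu_k\ge\min(s,r)$, and $\nu_k/c_k\ge s/n$.

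On any other path $v_2,\dots,v_L$, the edge $v_i\to v_{i+1}$ is late at $\max(0,\pi(v_i)-\pi(v_{i+1})+1)$ times $j<k$. These counts sum to at least $L-2+\pi(v_2)-\pi(v_L)\ge\ell$. The edges of disjoint paths form a matching, so $\sum_{j<k}\nu_j\ge(n-s)\ell$. Since $c_j=n\ell$ for $j<k$, (2) follows.

For (b), let $\phi_i$ be the fraction of layer $i$ with $\pi\le i-1$. Then $\phi_2=0$ and $\phi_{L+1}=1$. The edges from layer $i$ to layer $i+1$ give
$$\nu_{i-1}\ge\min\big(n_i(1-\phi_i),\,n_{i+1}\phi_{i+1}\big)\ge m_i(\phi_{i+1}-\phi_i).$$
Divide by $c_{i-1}=m_i$ and sum over $i=2,\dots,L$. ∎

## 3 Model Approximation Error Analysis

In this section, we extract a schedule for each input from an arbitrary machine that reproduces the target. The use of algebraic independence for lower bounds is classical; see, for example, [15]. Here we must also handle nested exponentials and variables that diverge.

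We write $\operatorname{td}(S/K)$ for the transcendence degree of $K(S)$ over $K$, and $\dim(S/V)$ for the dimension of the $\mathbb Q$-span of $S$ modulo $V$. For a node $v$ of the target, $z_v(\mathbf x)$ denotes its affine input. For a neuron, we put $Y_v(\mathbf x)=e^{z_v(\mathbf x)}$ and $h_v=Y_v/(1+Y_v)$. The weight of $u\to v$ is $A_{vu}$. We fix a topological order on $U$.

The proof needs two lemmas, whose proofs are in the Appendix.

### 3.1 Generic Target Analysis

The first lemma is derived from Ax's theorem [1], in the form given by Kirby [7].

**Lemma 1.** *For almost every $\theta$ there are a field $K_0\subset\mathbb R$ and a $\mathbb Q$-space $V_0\subset K_0$, with $e^{V_0}\subset K_0$, such that:*

*(i) The entries of $\theta$ are algebraically independent over $\mathbb Q$. They and all source activations lie in $K_0$.*

*(ii) Every finite real tuple $\xi$ satisfies $\operatorname{td}(\xi,e^\xi/K_0)\ge\dim(\xi/V_0)$.*

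*(iii) As $v$ ranges over $U$ and $\mathbf x$ over $\{0,1\}^d$, the $z_v(\mathbf x)$ are $\mathbb Q$-linearly independent modulo $V_0$, and the $Y_v(\mathbf x)$ are algebraically independent over $K_0$.*

Fix such a $\theta$ for the rest of this section.

### 3.2 Limit Model Analysis

In a limit, a variable can reveal a new real number at each layer. The second lemma shows that, at any one layer, the machine still holds at most $W$ independent numbers beyond those accounted for by exponentiation.

**Lemma 2.** *Suppose that a depth-$k$ machine with $W$ variables reproduces $g$ on $\mathcal T$. Then there are fields $K_0\subseteq K_1\subseteq\dots\subseteq K_k\subseteq\mathbb R$ and $\mathbb Q$-spaces $V_0=V_1\subseteq\dots\subseteq V_k$, of finite dimension over $V_0$, such that*
$$V_j\subseteq K_{j-1},\qquad e^{V_j}\subseteq K_j,\qquad \operatorname{td}(K_j/K_0)\le W+\dim(V_j/V_0)$$
*for $1\le j\le k$. Moreover, $K_k$ contains every coordinate of $g(\mathbf x;\theta)$ for $\mathbf x\in\mathcal T$.*

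### 3.3 Variable Count Analysis

**Proof of Theorem 1(a).** Take the fields and spaces of Lemma 2. Let $Z$ and $Y$ collect all $z_v(\mathbf x)$ and $Y_v(\mathbf x)$ with $v\in U$ and $\mathbf x\in\mathcal T$. Let $Z(\mathbf x)$ and $Y(\mathbf x)$ be their parts at one input. Note that $Z(\mathbf x)\subset K_0(Y(\mathbf x))$.

*Step 1: a budget at each layer.* The elements of $V_j+\operatorname{span}Z$ and their exponentials are algebraic over $K_j(Y)$. Lemma 1(ii) therefore gives
$$\operatorname{td}(K_j/K_0)+\operatorname{td}(Y/K_j)\ge\dim(V_j/V_0)+\dim(Z/V_j).$$
By Lemma 2, $\dim(Z/V_j)-\operatorname{td}(Y/K_j)\le W$.

Order $\mathcal T$ arbitrarily. Let $V_j^{\mathbf x}$ be spanned by $V_j$ and the $Z(\mathbf x')$ with $\mathbf x'<\mathbf x$. Let $K_j^{\mathbf x}$ be the algebraic closure in $\mathbb R$ of the field generated by $K_j$ and the corresponding $Y(\mathbf x')$. The inclusions $V_j^{\mathbf x}\subseteq K_{j-1}^{\mathbf x}$ and $e^{V_j^{\mathbf x}}\subseteq K_j^{\mathbf x}$ still hold. Put
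$$\Delta_j(\mathbf x)=\dim\big(Z(\mathbf x)/V_j^{\mathbf x}\big)-\operatorname{td}\big(Y(\mathbf x)/K_j^{\mathbf x}\big).$$
Dimension and transcendence degree are additive in towers, so
$$\sum_{\mathbf x\in\mathcal T}\Delta_j(\mathbf x)\le W\qquad(1\le j\le k).\tag{3}$$

*Step 2: a schedule for each input.* Fix $\mathbf x$ and omit it from $z_v$, $Y_v$ and $h_v$. For $v\in U$, let $\pi(v)$ be the least $j\in\{1,\dots,k\}$ such that
$$z_v\in V_j^{\mathbf x}+\operatorname{span}\{z_u:u\in U,\ u<v\},$$
and let $\pi(v)=\infty$ if there is none. Since $V_1=V_0$, Lemma 1(iii) gives $\pi(v)\ge2$. Thus $\pi=\pi_{\mathbf x}$ is a schedule.

Choose a rational unitriangular matrix $Q$, indexed by $U$, such that
$$\zeta_v:=\sum_uQ_{vu}z_u\in V^{\mathbf x}_{\pi(v)}\quad\text{whenever }\pi(v)<\infty.$$
Extend $Q$ by an identity block on the outputs to a matrix $\tilde Q$, and put $\zeta_o=z_o$ for each output $o$.

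*Step 3: late edges consume the budget.* Fix $j$. Let $S$ be the set of inner neurons with $\pi\le j$, and let $T$ be the set of inner neurons and outputs with $\pi\le j+1$. The definition of $\pi$ gives
$$\dim\big(Z(\mathbf x)/V_j^{\mathbf x}\big)=|U|-|S|.\tag{4}$$
Let $c$ be a common denominator of $Q$. The following elements of $K_0(Y(\mathbf x))$ lie in $K_j^{\mathbf x}$:
$$e^{c\zeta_v}=\prod_uY_u^{cQ_{vu}}\quad(v\in S),\qquad\qquad\zeta_v\quad(v\in T).\tag{5}$$

By Lemma 1(iii), the $Y_u$ may be treated as indeterminates over $K_0$. Differentiate (5) by $Y_u\,\partial/\partial Y_u$. Up to nonzero row factors, the Jacobian is
$$J=\begin{pmatrix}Q[S,\cdot]\\ \tilde Q[T,\cdot]\,B\end{pmatrix},$$
where $B_{vu}=A_{vu}h_u(1-h_u)$ on edges and $B_{vu}=0$ elsewhere. By Lemma 1(i) and (iii), the edge entries of $B$ are algebraically independent over $\mathbb Q$. Specializing them cannot increase the rank of $J$.

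Take a maximum matching of edges late at time $j$, with tails $U'\subseteq U\setminus S$ and heads $T'\subseteq T$. Specialize $B$ to the 0/1 matrix of this matching. The upper block of $JQ^{-1}$ consists of the unit rows indexed by $S$. In the lower block, the submatrix with rows $T'$ and columns $U'$ is
$$\tilde Q[T',T']\;B[T',U']\;Q^{-1}[U',U'].$$
This is a permutation matrix multiplied by two unitriangular matrices, so it is invertible. Hence $\operatorname{rank}J\ge|S|+\nu_j(\pi)$.

By the Jacobian criterion, the elements (5) have transcendence degree at least $|S|+\nu_j(\pi)$ over $K_0$. Consequently
$$\operatorname{td}\big(Y(\mathbf x)/K_j^{\mathbf x}\big)\le|U|-|S|-\nu_j(\pi).$$
Together with (4), this gives $\Delta_j(\mathbf x)\ge\nu_j(\pi_{\mathbf x})$.

Finally, use in (1) the distribution of $\pi_{\mathbf x}$ for uniform $\mathbf x\in\mathcal T$. By (3),
$$W\ge\max_j\sum_{\mathbf x\in\mathcal T}\nu_j(\pi_{\mathbf x})\ge\gamma(G,k)\,|\mathcal T|.\qquad∎$$

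## 4 Shallower Neural Network Construction

In this section, we attain the lower bound with sigmoid neurons alone. We then compare this with exact representation.

### 4.1 One Hidden Layer Approximation

The first layer serves as a table that costs about one variable per entry. Its construction, given in the Appendix, uses Lupanov's partition of the cube into spheres [11].

**Lemma 3.** *If $m\ge2$ is a power of two, then one hidden layer of $2^m/m+m^2$ neurons reproduces every function $\{0,1\}^m\to\mathbb R$.*

One table entry can serve several inputs. For example, take a chain of three neurons, $k=2$, and a pair of inputs $\mathbf x,\mathbf x'$. For a small $\eta$, store
$$s=h_2(\mathbf x)+\eta\,g(\mathbf x').$$
The second layer feeds $s$ to the third neuron and obtains $h_3(\mathbf x)+O(\eta)$. In parallel, it computes $h_2(\mathbf x)$ directly. The output can then recover $g(\mathbf x')=(s-h_2(\mathbf x))/\eta$. This agrees with the value $\gamma=1/2$.

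Storing data at several scales is familiar from bit extraction [2]. Here the stored values are real numbers, and each is removed by recomputing it.

### 4.2 Approximation with Several Hidden Layers

We view the late edges as a linear system that runs backward in time, and use its standard state-space realization [4]. A small perturbation makes the system invertible, so that a network can run it forward from a stored initial state.

**Proof of Theorem 1(b).** Since (1) has a rational optimum, there are schedules $\pi_1,\dots,\pi_p$ with
$$R:=\max_j\sum_{c=1}^p\nu_j(\pi_c)=\gamma p.$$
Both $p$ and $R$ depend only on $G$ and $k$. We may assume that $d$ is large.

*Step 1: blocks.* Choose a power of two $m$ with $d/4<m\le d/2$. Write $\mathbf x=(\mathbf a,\mathbf y)$ with $\mathbf a\in\{0,1\}^m$. Group the suffixes $\mathbf y$ into $\lceil2^{d-m}/p\rceil$ blocks of size $p$, padding the last block with entries whose outputs are ignored.

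For a block $\mathbf y_1,\dots,\mathbf y_p$, take $p$ copies of the target. Copy $c$ has input $(\mathbf a,\mathbf y_c)$ and schedule $\pi_c$. The sources of all copies are functions of $\mathbf a$ and are placed in the first layer.

Let $\mathbf h^{(l)}$ collect the activations with time $l$, across all copies. Let $\mathbf z^{(i)}$ collect the affine inputs with time $i$, so that $\mathbf z^{(k+1)}$ lists the outputs. The target's equations read
$$\mathbf z^{(i)}=\mathbf b^{(i)}+\sum_{l\in\{2,\dots,k,\infty\}}A_{il}\mathbf h^{(l)},\qquad 2\le i\le k+1,\tag{6}$$
where $\mathbf b^{(i)}$ is affine in the sources and the matrices $A_{il}$ do not depend on $\mathbf a$.

*Step 2: the backward system.* For $1\le j\le k$, let $H_j=(A_{il})_{i\le j+1,\ l>j}$. Its nonzero entries correspond to edges late at time $j$. A nonzero minor contains a matching, so $\operatorname{rank}H_j\le R$. Choose a matrix $P_j$ with $R$ rows and the same row space as $H_j$.

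The rows of $H_j$ with $i=j+1$ can be written as $C_jP_j$. For $j<k$, deleting the columns with $l=j+1$ from $H_j$ leaves some of the rows of $H_{j+1}$. Hence
$$P_j=\big[\,E_j\ \ \ T_jP_{j+1}\,\big]\tag{7}$$
for some $E_j$ and some $R\times R$ matrix $T_j$.

*Step 3: perturbation.* Fix $\mathbf a$ and a small $\eta$. Consider the following system in the unknowns $\hat{\mathbf h}^{(2)},\dots,\hat{\mathbf h}^{(k)}$:
$$\hat{\mathbf s}_k=P_k\mathbf h^{(\infty)},\qquad \hat{\mathbf s}_j=(T_j+\eta I)\hat{\mathbf s}_{j+1}+E_j\hat{\mathbf h}^{(j+1)}\quad(j<k),\tag{8}$$
$$\hat{\mathbf z}^{(j+1)}=\mathbf b^{(j+1)}+\sum_{l=2}^{j}A_{j+1,l}\hat{\mathbf h}^{(l)}+C_j\hat{\mathbf s}_j\quad(j\le k),\qquad \hat{\mathbf h}^{(i)}=\sigma(\hat{\mathbf z}^{(i)})\quad(i\le k).\tag{9}$$
Since $\sigma$ takes values in $[0,1]$, Brouwer's theorem gives a solution for every $\eta$.

At $\eta=0$, equation (7) gives $\hat{\mathbf s}_j=P_j(\hat{\mathbf h}^{(j+1)},\dots,\hat{\mathbf h}^{(k)},\mathbf h^{(\infty)})$. The system is then (6), with the neurons of time $\infty$ frozen at their true values. Since $G$ is acyclic, its only solution is the true one. By compactness, the solutions converge to it as $\eta\to0$. In particular, $\hat{\mathbf z}^{(k+1)}\to\mathbf z^{(k+1)}$.

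*Step 4: the forward network.* Fix $\eta\ne0$ so that every $T_j+\eta I$ is invertible and the outputs have the desired accuracy for every $\mathbf a$. For each $\mathbf a$, choose a solution of (8)–(9). Store the $R$ coordinates of $\hat{\mathbf s}_1(\mathbf a)$ in the first layer, using Lemma 3. Equation (8) can be rewritten as
$$\hat{\mathbf s}_{j+1}=(T_j+\eta I)^{-1}\big(\hat{\mathbf s}_j-E_j\hat{\mathbf h}^{(j+1)}\big).$$
Thus $\hat{\mathbf s}_j$, and hence $\hat{\mathbf z}^{(j+1)}$, is a fixed affine function of layers $1,\dots,j$. Equation (9) therefore defines a feedforward network of depth at most $k$. With exact tables it would compute the chosen solution exactly. By continuity, sufficiently accurate tables bring it arbitrarily close.

*Step 5: selection.* It remains to multiply each output of copy $c$ by $\mathbf 1[\mathbf y=\mathbf y_c]$ and to sum over copies and blocks. The Hamming distance $\delta=\operatorname{dist}(\mathbf y,\mathbf y_c)$ is affine in $\mathbf y$. The output in question has the form $t+\sum_i\alpha_i\sigma(t_i)$, with $O(1)$ terms, where $t$ and the $t_i$ are affine in layers below $k$. Replace it by
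$$\frac4\lambda\big(\sigma(\lambda t-M\delta)-\sigma(-M\delta)\big)+\sum_i\alpha_i\,\sigma(t_i-M\delta),$$
and place these neurons in layer $k$. Letting $M\to\infty$ and then $\lambda\to0$ gives the required product.

To make the network layered, carry the partial affine input of each later neuron through the preceding layers. This takes one neuron per layer, since $\frac4\lambda(\sigma(\lambda t)-\frac12)\to t$. As the accuracy increases, only the weights change.

*Step 6: the count.* The tables of one block have $R(2^m/m+m^2)(m+1)$ incoming variables. The block has $O(1)$ other neurons, each with $O(2^m/m)$ incoming variables, and $O(1)$ edges to the outputs. The total is
$$\lceil2^{d-m}/p\rceil\,\big(\gamma p\,2^m+O(2^m/m)\big)=\gamma\,2^d+O(2^d/d).\qquad∎$$

### 4.3 Analysis of Exact Representation

The construction uses weights that diverge as the error tends to zero. The next theorem shows that this is necessary when $\gamma<1$, since a sigmoid network that reproduces the target with bounded weights represents it exactly, by compactness.

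**Theorem 3.** *Let $G$ have one output and depth $L>k$. For almost every $\theta$, a depth-$k$ machine that equals $g(\cdot;\theta)$ on $\{0,1\}^d$ has at least $2^d$ variables. A sigmoid network of depth two achieves equality with $g$ using $2^d+O(d2^{d/2})$ variables.*

**Proof.** Take $\theta$ as in Lemma 1, and let $\mathbf w\in\mathbb R^W$ represent the target exactly. For $1\le j\le L$, let $V_j$ be spanned by $V_0$ together with the following, over all inputs:

- the coordinates of the machine's $\mathbf z_{\mathbf x,i}$ with $i\le\min(j,k)$;
- the target's $z_v(\mathbf x)$ for inner neurons of depth at most $j$.

Let $K_j$ be the algebraic closure in $\mathbb R$ of $K_0(\mathbf w,e^{V_j})$. Then $V_1=V_0$ and $V_j\subseteq K_{j-1}$. Put $\rho_j=\dim(V_j/V_{j-1})-\operatorname{td}(K_j/K_{j-1})$. Lemma 1(ii) gives
$$\sum_{j=2}^L\rho_j\le\operatorname{td}(K_1/K_0)\le W.$$

Take a longest path $v_1\to\dots\to v_L$, and let $v_{L+1}$ be the output. Write $\mathbf z_v$ for the tuple of all $2^d$ values $z_v(\mathbf x)$. For $2\le j\le L$, put
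$$\ell_j=\dim(\mathbf z_{v_j}/V_{j-1}),\qquad t_j=\operatorname{td}(\mathbf z_{v_{j+1}}/K_{j-1}).$$
Lemma 1(iii) gives $\ell_2=2^d$. We have $\ell_{j+1}\ge t_j$ because $V_j\subseteq K_{j-1}$, and $t_L=0$ because $k<L$. The lower bound therefore follows from
$$t_j\ge\ell_j-\rho_j.\tag{10}$$

To prove (10), let $Z$ list the target's affine inputs at depth $j$, over all $\mathbf x$, and let $Y=e^Z$. Let $\mathcal R$ be the space of rational relations among $Z$ modulo $V_{j-1}$, and put $q=|Z|-\dim\mathcal R$. Adjoining $\dim(V_j/V_{j-1})-q$ further exponentials to $K_{j-1}(Y)$ gives $K_j$ up to algebraic closure. Hence
$$\operatorname{td}(Y/K_{j-1})\ge q-\rho_j.$$

The entries of $Y$ are indeterminates over the field generated by $K_0$ and the target's lower activations. The monomials in $Y$ with integer exponent vectors in $\mathcal R$ lie in $K_{j-1}$. Form the Jacobian of these monomials and of $\mathbf z_{v_{j+1}}$, as in Section 3.3. Its edge entries $A_{v_{j+1}u}h_u(\mathbf x)(1-h_u(\mathbf x))$ are algebraically independent. Specializing them to 1 for $u=v_j$ and to 0 otherwise shows that the rank is at least $\dim\mathcal R+\ell_j$. Thus
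$$\operatorname{td}\big(Y/K_{j-1}(\mathbf z_{v_{j+1}})\big)\le q-\ell_j.$$
Subtracting the last two inequalities proves (10).

For the upper bound, rescale the labels affinely into $(0,1)$, and split $\mathbf x=(\mathbf a,\mathbf y)$ into halves. For large $M$, the neurons $\sigma(M(\frac12-\operatorname{dist}(\mathbf a,\mathbf a_0)))$, over all $\mathbf a_0$, form a basis of the functions of $\mathbf a$. A second layer can therefore compute
$$\sum_{\mathbf y_0}\sigma\big(c(\mathbf a,\mathbf y_0)+\operatorname{dist}(\mathbf y,\mathbf y_0)\log\tau\big)$$
for any table $c$ and any $\tau>0$, using $2^d+O(d2^{d/2})$ variables in all. This expression extends smoothly to $\tau=0$, where it equals $\sigma(c(\mathbf a,\mathbf y))$. The implicit function theorem gives a table $c$ that matches all labels for small $\tau>0$. ∎

## 5 Appendix

**Proof of Lemma 1.** For $S\subset\mathbb R$, let $\operatorname{ecl}(S)$ be the set of coordinates of nonsingular real solutions of square systems of exponential polynomial equations over $S$. It is a field closed under $\exp$. It is countable when $S$ is, because nonsingular solutions are isolated.

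We use the following result of Kirby [7, Theorems 1.1 and 1.2]. The operator $\operatorname{ecl}$ is a pregeometry. For every $\operatorname{ecl}$-closed set $C$ and finite tuple $\xi$, the quantity $\operatorname{td}(\xi,e^\xi/C)-\dim(\xi/C)$ is at least the $\operatorname{ecl}$-dimension of $\xi$ over $C$.

Let $P$ be the length of $\theta$. The set where a given entry of $\theta$ lies in the $\operatorname{ecl}$ of the others is a countable union of compact sets, and it has countable fibers in that coordinate. By Fubini's theorem, almost every $\theta$ is $\operatorname{ecl}$-independent.

For such a $\theta$, put $C=\operatorname{ecl}(\emptyset)$ and $V_0=C+\operatorname{span}_{\mathbb Q}\theta$. Let $K_0$ be the algebraic closure in $\mathbb R$ of $C(\theta,e^\theta)$. Kirby's inequality gives $\operatorname{td}(\theta,e^\theta/C)=2P$. Source activations are rational in $e^\theta$, so (i) holds. Applied to $(\theta,\xi)$, the inequality gives
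$$2P+\operatorname{td}(\xi,e^\xi/K_0)-P-\dim(\xi/V_0)\ge P,$$
which is (ii).

We prove (iii) by induction along the order on $U$. On an initial segment of $U$, the affine inputs lie in the field generated over $K_0$ by their exponentials. By (ii), linear independence on that segment therefore implies algebraic independence.

Suppose that $\sum_{v'\le v}\sum_{\mathbf x}q_{v',\mathbf x}z_{v'}(\mathbf x)\in V_0$, with rational coefficients and some $q_{v,\mathbf x}\ne0$. Choose an edge $u\to v$ with weight $\alpha$, and let $E$ be the $\operatorname{ecl}$ of the other entries of $\theta$. The field $E$ contains $h_u(\mathbf x)$, $z_v(\mathbf x)-\alpha h_u(\mathbf x)$, and $z_{v'}(\mathbf x)$ for $v'<v$. Also $V_0\subseteq E+\mathbb Q\alpha$ and $\alpha\notin E$. Comparing coefficients of $\alpha$ gives
$$\sum_{\mathbf x}q_{v,\mathbf x}h_u(\mathbf x)\in\mathbb Q.$$

If $u$ is inner, this contradicts the induction hypothesis. If $u$ is a source, then
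$$h_u(\mathbf x)=\frac{y_0\prod_iy_i^{x_i}}{1+y_0\prod_iy_i^{x_i}},$$
where $y_0,\dots,y_d$ are algebraically independent entries of $e^\theta$. The relation is then an identity of rational functions. Differentiating in $y_0$ at $0$ gives $\sum_{\mathbf x}q_{v,\mathbf x}\prod_iy_i^{x_i}=0$. All $q_{v,\mathbf x}$ vanish, a contradiction. ∎

**Proof of Lemma 2.** The inequality is a layer-by-layer relative of the valuation inequalities in [5, 19].

Choose a sequence of variable vectors along which the error tends to zero. It defines a vector $\mathbf w$ in a nonprincipal ultrapower ${}^*\mathbb R$, and we run the machine on $\mathbf w$. Let $\mathcal O$ be the ring of finite elements of ${}^*\mathbb R$, and let $\operatorname{st}:\mathcal O\to\mathbb R$ be the standard part.

Let $\Lambda_j$ be the $\mathbb Q$-span of the coordinates of $\mathbf z_{\mathbf x,i}$ for $2\le i\le j$ and $\mathbf x\in\mathcal T$, so that $\Lambda_1=0$. Let $F_j$ be the algebraic closure in ${}^*\mathbb R$ of $K_0(\mathbf w,e^{\Lambda_j})$. The values of a semialgebraic map over $\mathbb Q$ are algebraic over its arguments. Hence $\Lambda_{j+1}\subseteq F_j$, and the outputs lie in $F_k$. Define
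$$K_j=\operatorname{st}(F_j\cap\mathcal O),\qquad V_j=V_0+\operatorname{st}(\Lambda_j\cap\mathcal O).$$
All assertions except the inequality follow directly.

We now use the embedding theorem of van den Dries, Macintyre and Marker [5, Section 3]. Every model of the theory of the real field with restricted analytic functions embeds, as such a structure, in a Hahn series field $\mathbb H=\mathbb R((t^\Gamma))$, where $\Gamma$ is its divisible value group. We may thus regard ${}^*\mathbb R$ as an ordered subfield of $\mathbb H$ containing $\mathbb R$, with $e^\epsilon=\sum_n\epsilon^n/n!$ for infinitesimal $\epsilon$.

For a derivation $\partial$ of $\mathbb R$ over $K_0$ and an additive map $\chi:\Gamma\to\mathbb R$, define
$$D\Big(\sum_\beta c_\beta t^\beta\Big)=\sum_\beta\big(\partial c_\beta+\chi(\beta)c_\beta\big)t^\beta.\tag{11}$$
This is a derivation of $\mathbb H$ that commutes with Hahn sums. In particular, $De^\epsilon=e^\epsilon D\epsilon$ for infinitesimal $\epsilon$. If $a$ has leading term $ct^\beta$, then $Da/a$ is finite and has standard part $\partial c/c+\chi(\beta)$.

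Fix $j$, and put $s=\dim\big(\Lambda_j/(\Lambda_j\cap\mathcal O)\big)$. Choose the following elements of $F_j$:

- finite elements $a_1,\dots,a_n$ whose standard parts are algebraically independent over $K_0$;
- the exponentials $a_{n+1},\dots,a_{n+s}$ of a basis of $\Lambda_j$ modulo $\Lambda_j\cap\mathcal O$.

The leading exponents of the last $s$ elements are $\mathbb Q$-linearly independent, because $e^y$ has leading exponent zero only when $y$ is finite.

For $i\le n$, define $D_i$ by (11) with $\chi=0$ and $\partial(\operatorname{st}a_l)=\delta_{il}\operatorname{st}a_l$ for $l\le n$. For $i>n$, take $\partial=0$ and let the maps $\chi$ be dual to the $s$ leading exponents. The standard part of the matrix $(D_ia_l/a_l)$ is block triangular with identity diagonal blocks, so the matrix is invertible. Hence no nontrivial $\mathbb H$-linear combination of $D_1,\dots,D_{n+s}$ vanishes on $F_j$.

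For any such combination $D$, the map
$$\omega_D(y)=De^y/e^y-Dy$$
is $\mathbb Q$-linear on $\Lambda_j$. It vanishes whenever $y$ is finite and $\operatorname{st}y\in V_0$, because then $\operatorname{st}y$ and $e^{\operatorname{st}y}$ lie in $K_0$. These $y$ form a subspace of codimension $s+\dim(V_j/V_0)$ in $\Lambda_j$. The requirements
$$D\mathbf w=0,\qquad\omega_D=0\ \text{on }\Lambda_j$$
therefore impose at most $W+s+\dim(V_j/V_0)$ linear conditions on the coefficients of $D$.

If these conditions hold, then $D$ vanishes on $F_1$. If $D$ vanishes on $F_i$ with $i<j$, it vanishes on $\Lambda_{i+1}$, then on $e^{\Lambda_{i+1}}$, and so on $F_{i+1}$. Thus $D$ vanishes on $F_j$, and the combination is trivial. It follows that
$$n+s\le W+s+\dim(V_j/V_0).$$
This proves $\operatorname{td}(K_j/K_0)\le W+\dim(V_j/V_0)$. ∎

**Proof of Lemma 3.** After an affine rescaling, the given function $\phi$ takes values in $(0,1)$. Index the $m$ coordinates by the elements of $\mathbb F_2^{\log_2m}$. Put $S(\mathbf a)=\sum_ia_i\,i$ and $\mathcal C=\{\mathbf a:S(\mathbf a)=0\}$, so that $|\mathcal C|=2^m/m$. Every $\mathbf a$ has exactly one neighbor in $\mathcal C$, obtained by flipping coordinate $S(\mathbf a)$.

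The neighbors of $\mathbf c\in\mathcal C$ are affinely independent. We can therefore choose an affine function $\ell_{\mathbf c}$ with $\sigma(\ell_{\mathbf c})=\phi$ on them. As $M\to\infty$, the neuron
$$\sigma\big(\ell_{\mathbf c}(\mathbf a)+M(1-\operatorname{dist}(\mathbf a,\mathbf c))\big)$$
tends to $\phi$ on these neighbors, to 1 at $\mathbf c$, and to 0 elsewhere. The sum of these neurons tends to $\phi+\mathbf 1_{\mathcal C}$.

Finally, $\mathbf 1_{\mathcal C}(\mathbf a)=\frac1m\sum_\xi(-1)^{\xi\cdot S(\mathbf a)}$. Each of the $m$ terms depends only on a sum of coordinates. It is therefore a constant plus a combination of at most $m$ step functions, each a limit of sigmoids. So $m^2$ further neurons subtract $\mathbf 1_{\mathcal C}$. ∎
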